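# How far the measurement matrix can improve Bayesian 1-bit compressed sensing: an $l_{2/3}$ law

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the recovery of an $N$-dimensional signal with i.i.d. entries of finite variance from $\alpha N$ noiseless signs, as $N\to\infty$ and then $\alpha\to\infty$. For a Gaussian matrix and a Gauss-Bernoulli prior of density $\rho$, the Bayes-optimal mean squared error is $1.9258\,\rho^2/\alpha^2$. We ask how much of this error remains when the matrix is designed for the prior, without adaptivity. The answer is governed by the effective density $\rho_*=(\mathbb E|X|^{2/3})^{3/2}/(\mathbb EX^2)^{1/2}\le\rho$.

For every prior we construct a matrix whose error is at most a universal constant times $\rho_*^2/\alpha^2$. For priors unimodal about zero we prove that no matrix does better, up to a constant and a squared double logarithm of a moment ratio. That ratio is uniformly bounded for Gaussian, Laplace and finite-variance Student amplitudes. It follows that Gaussian matrices can be suboptimal by an arbitrarily large factor. For the Laplace-Bernoulli prior, a second construction strictly beats the constant $1.9258\,\rho^2$ at every $\rho$.

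## 1. Introduction

Compressed sensing uses prior knowledge of a signal to recover it from few linear measurements. When fine quantization is costly, one may keep only the sign of each measurement. This scheme is called 1-bit compressed sensing (1-bit CS) [1]. A continuous signal then cannot be recovered exactly, and the basic question is how fast the error falls as measurements are added.

Xu, Kabashima and Zdeborová [2] studied this question in the Bayesian setting, for an $M\times N$ matrix with i.i.d. Gaussian entries. For a Gauss-Bernoulli signal with a fraction $\rho$ of non-zero entries, their replica calculation gives the mean squared error (MSE)

$$
\mathrm{MSE}\simeq 1.9258\,\rho^2/\alpha^2,\qquad \alpha=M/N\gg1. \tag{1}
$$

The same value is obtained when the support is known. For $\rho=1$ this is the perceptron law of Opper and Haussler [3], and the underlying replica formula was later proved by Barbier et al. [4]. The authors of [2] read (1) as saying that the dimension $N$ is replaced by $N\rho$. They reported different behaviour for Laplace amplitudes, and suggested that other matrices might improve the performance.

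Less is known about other matrices. Counting the cells of a hyperplane arrangement shows that the order $M^{-2}$ cannot be improved [5, 6]. These bounds involve the dimension or the number of non-zero entries, but not the distribution of the amplitudes. Designed matrices have been used to locate the support cheaply [7]. Recently, Chen, Mazumdar and Yuan [8] obtained nearly sharp worst-case lower bounds for approximately sparse signals, which apply to a class of random matrices. At the opposite extreme, quantizing each entry separately is described by the Panter–Dite formula [9]. To our knowledge, the best prefactor of $\alpha^{-2}$ over all matrices has not been estimated as a function of the prior.

We show that for the best matrix, the number of non-zero entries is replaced by the ratio $\|\boldsymbol x\|_{2/3}/\|\boldsymbol x\|_2$. The upper bound holds for every i.i.d. prior of finite variance, up to a universal constant. The lower bound holds for priors unimodal about zero, and loses in addition a doubly logarithmic factor.

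The exponent has a simple origin. An entry of size $s_i$ that is compared with $m_i$ thresholds has an error of order $s_i/m_i$. Someone who knew all the $s_i$ before measuring would take $m_i\propto s_i^{2/3}$, for a total squared error $(\sum_i s_i^{2/3})^3/M^2$. A matrix fixed in advance cannot know where the large entries are. Nevertheless it can match this allocation within a constant factor. Our construction borrows dyadic sums [10] and repetitions of geometrically decreasing size [11] from the sketching literature.

Section 2 defines the problem and states the two bounds. Section 3 proves the lower bound, and section 4 constructs the matrix. Section 5 compares the result with Gaussian matrices and treats the Laplace-Bernoulli prior. Section 6 lists what remains open. The calculations that rest on state evolution are in the appendices.

## 2. Problem setup and effective density

The entries of $\boldsymbol x\in\mathbb R^N$ are independent copies of a random variable $X$ with law

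$$
P=(1-\rho)\delta_0+\rho\tilde P,\qquad 0<\rho\le1. \tag{2}
$$

Here $\tilde P$ has a finite second moment and no atom at zero. We write $\tilde X$ for a sample of $\tilde P$, and put $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\sigma=\|X\|_2$.

The decoder knows $\boldsymbol\Phi$ and $\boldsymbol y=\mathrm{sign}(\boldsymbol\Phi\boldsymbol x)$, where $\mathrm{sign}(0)=1$. As in [2], its performance is measured by

$$
\mathrm{MSE}=\mathbb E\left|\frac{\hat{\boldsymbol x}}{|\hat{\boldsymbol x}|}-\frac{\boldsymbol x}{|\boldsymbol x|}\right|^2 ,
$$

where the zero vector is assigned an arbitrary direction.

Let $\mathrm{MSE}^{\rm opt}_N(\alpha)$ be the infimum over all real matrices with at most $\alpha N$ rows and all decoders. The matrix may depend on $P$, but not on $\boldsymbol x$ or on earlier signs. By averaging, random matrices give the same infimum. We study the prefactors

$$
\overline K^{\rm opt}=\limsup_{\alpha\to\infty}\limsup_{N\to\infty}\alpha^2\,\mathrm{MSE}^{\rm opt}_N(\alpha),\qquad
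\underline K^{\rm opt}=\liminf_{\alpha\to\infty}\liminf_{N\to\infty}\alpha^2\,\mathrm{MSE}^{\rm opt}_N(\alpha).
$$

The quantities $\overline K^{\rm Gauss}$ and $\underline K^{\rm Gauss}$ are defined in the same way for an i.i.d. Gaussian matrix with its best decoder. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

Define

$$
\rho_*=\frac{\|X\|_{2/3}}{\|X\|_2}=\rho\,\frac{\|\tilde X\|_{2/3}}{\|\tilde X\|_2},\qquad
\kappa=\frac{\|\tilde X\|_1}{\|\tilde X\|_{2/3}} .
$$

Thus $\rho_*\le\rho$ and $1\le\kappa\le\rho/\rho_*$. By the law of large numbers, $\|\boldsymbol x\|_{2/3}/\|\boldsymbol x\|_2\simeq N\rho_*$.

We call $\tilde P$ *unimodal about zero* if it has a density that is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$.

**Theorem 1.** *If $\tilde P$ is unimodal about zero, then for every $\alpha\ge1$,*

$$
\liminf_{N\to\infty}\mathrm{MSE}^{\rm opt}_N(\alpha)\ \ge\ \frac{c}{(\log\log16\kappa)^2}\,\frac{\rho_*^2}{\alpha^2}.
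$$

*This remains true if each measurement is given an arbitrary fixed threshold.*

**Theorem 2.** *For every prior of the form (2),* $\ \overline K^{\rm opt}\le C\rho_*^2$.

Theorem 1 needs some assumption on $\tilde P$, since a signal with entries $\pm1$ is recovered exactly from $N$ signs.

Two elementary relations connect the MSE to the unnormalized error. First, $\mathbb E(|\boldsymbol x|/\sqrt N-\sigma)^2\to0$. Hence any estimate rescaled to length $\sigma\sqrt N$ satisfies

$$
\big(N^{-1}\mathbb E|\hat{\boldsymbol x}-\boldsymbol x|^2\big)^{1/2}\le\sigma\sqrt{\mathrm{MSE}}+o(1), \tag{3}
$$

uniformly in the matrix and the decoder. Second, if $|\hat{\boldsymbol x}-\boldsymbol x|^2\le v|\boldsymbol x|^2$, then

$$
\left|\frac{\hat{\boldsymbol x}}{|\hat{\boldsymbol x}|}-\frac{\boldsymbol x}{|\boldsymbol x|}\right|^2\le 4v, \tag{4}
$$

and for $v<1$ the right-hand side can be replaced by $2(1-\sqrt{1-v})$.

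## 3. Performance limit by the geometry of cells

The main step is to show that resolutions nearly add. However the hyperplanes are placed, the reciprocal errors of the coordinates sum to little more than the number of hyperplanes.

**Lemma 1.** *Let $\boldsymbol U$ be uniform on $[0,1]^n$, $n\ge2$. Let $\boldsymbol y$ record on which side of each of $M$ affine hyperplanes it lies, and put $\delta_i^2=\mathbb E\,\mathrm{Var}(U_i|\boldsymbol y)$. For all $0<a\le b$,*

$$
\sum_{i=1}^n\frac1{\sqrt{\delta_i^2+a^2}}\le\frac nb+C(M+n)\log\Big(3+\log_2\frac ba\Big). \tag{5}
$$

We use two standard facts.

* **(F1)** Marginals of log-concave densities are log-concave. An upper semicontinuous log-concave density on $\mathbb R$ or $\mathbb R^2$ with zero mean and identity covariance is at most $Ce^{-c|z|}$ at every point $z$ [12]. In particular, $\boldsymbol\theta\cdot\boldsymbol U$ has density at most $C$ for every unit vector $\boldsymbol\theta$.
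* **(F2)** A Gaussian law with covariance $b^2I$, conditioned on a convex body, has covariance at most $b^2I$ [13].

*Proof.* Give the observer the extra data $\boldsymbol Z=\boldsymbol U+b\boldsymbol W$, where $\boldsymbol W$ is an independent standard Gaussian vector. The posterior density $f(\boldsymbol w)$ is proportional to $\exp(-|\boldsymbol w-\boldsymbol Z|^2/2b^2)$ on the closed polytope determined by $\boldsymbol y$, which we call the cell. Let $\boldsymbol\mu$ and $\Sigma$ be its mean and covariance. By (F2), $\Sigma\le b^2I$.

*Step 1: one facet.* Let $F$ be a facet of the cell, with inward unit normal $\boldsymbol\theta$. Let $u$ be the signed distance from its hyperplane, so that $u\ge0$ on the cell. Put

$$
q=\int_Ff,\qquad t^2=\boldsymbol\theta^{\rm T}\Sigma\boldsymbol\theta,\qquad \ell=\log\Big(e+\frac1{qt}\Big).
$$

We claim that for every vector $\boldsymbol v$,

$$
\Big|\int_F\boldsymbol v\cdot(\boldsymbol w-\boldsymbol\mu)f\Big|\le Cq\ell\sqrt{\boldsymbol v^{\rm T}\Sigma\boldsymbol v},
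\qquad u(\boldsymbol\mu)\le Ct\ell . \tag{6}
$$

Let $z_1=(u-u(\boldsymbol\mu))/t$. Write $\boldsymbol v\cdot(\boldsymbol w-\boldsymbol\mu)=\beta_1z_1+\beta_2z_2$, where $z_2$ is a centred affine form of unit variance that is uncorrelated with $z_1$. Then $\beta_1^2+\beta_2^2=\boldsymbol v^{\rm T}\Sigma\boldsymbol v$.

Let $h$ be the density of $z=(z_1,z_2)$, defined by integrating $f$ over fibres. It is upper semicontinuous, so (F1) applies. The facet lies over the line $z_1=-u(\boldsymbol\mu)/t$, and the integral of $h$ along this line is $qt$. Hence $qt\le Ce^{-cu(\boldsymbol\mu)/t}$, which gives the second claim.

Splitting the same line at $|z|=R$ gives $\int|z|h\le Rqt+Ce^{-cR}$. With $R$ a sufficiently large multiple of $\ell$, this is at most $Cqt\ell$. The integral in (6) equals $t^{-1}\int(\beta_1z_1+\beta_2z_2)h$, so the first claim follows.

*Step 2: one cell.* Let $G=(\Sigma+a^2I)^{-1/2}$. The divergence theorem for the field $f(\boldsymbol w)G(\boldsymbol w-\boldsymbol\mu)$ gives

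$$
\mathrm{Tr}\,G-\frac{\mathrm{Tr}\,G\Sigma}{b^2}=-\sum_F\int_F(G\boldsymbol\theta_F)\cdot(\boldsymbol w-\boldsymbol\mu)f .
$$

We have $\mathrm{Tr}\,G\Sigma\le\mathrm{Tr}\,\Sigma^{1/2}\le nb$. Moreover, $G\Sigma G\le I$ and $G\Sigma G\le\Sigma/a^2$. Therefore (6) yields

$$
\mathrm{Tr}\,G\le\frac nb+C\sum_Fq_F\ell_F\min(1,t_F/a). \tag{7}
$$

*Step 3: one hyperplane.* Every facet lies in one of at most $2M+2n$ oriented hyperplanes, counting the faces of the cube. Fix one of them. Set its term in (7), and $q$, equal to zero unless it carries a facet of the cell with the cell on its positive side.

Averaging the posterior over the data returns the uniform density. Thus $\mathbb Eq$ is the total area of these facets over all cells. This is at most the area of a section of the cube, so $\mathbb Eq\le C$ by (F1).

For integers $j\ge0$ and $r\ge2$, put $t_j=2^{-j}b$ and consider the event

$$
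E_{j,r}=\{q>0,\ \ t_j/2<t\le t_j,\ \ r\le\ell<r+1\}.
$$

On this event, (6) and Markov's inequality show that $0\le u(\boldsymbol U)\le Crt_j$ has posterior probability at least $1/2$. The prior probability of this slab is at most $Crt_j$, so $\mathbb P(E_{j,r})\le Crt_j$. On the same event, the definition of $\ell$ gives $q\le4e^{-r}/t_j$. Hence

$$
\mathbb E[q\ell\,;E_{j,r}]\le Cr^2e^{-r}.
$$

Let $L=3+\log_2(b/a)$, so that $\sum_j\min(1,t_j/a)\le L$. Since $t\le b$, splitting at $\ell=R:=\lceil2\log L\rceil$ gives

$$
\mathbb E[q\ell\min(1,t/a)]\le R\,\mathbb Eq+CL\sum_{r\ge R}r^2e^{-r}\le C\log L .
$$

Inserting this into (7) bounds $\mathbb E\,\mathrm{Tr}\,G$ by the right-hand side of (5).

Finally, Jensen's inequality for the spectral measure gives $G_{ii}\ge(\Sigma_{ii}+a^2)^{-1/2}$. Since $\mathbb E\Sigma_{ii}\le\delta_i^2$, a second application gives $\mathbb EG_{ii}\ge(\delta_i^2+a^2)^{-1/2}$. ∎

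*Proof of Theorem 1.* By Khinchin's theorem [14], a law unimodal about zero can be represented as $\tilde X=SU$, with $U$ uniform on $[0,1]$ and $S$ independent of $U$. Rescale so that $\mathbb E|S|^{2/3}=1$. Then

$$
\mathbb E|X|^{2/3}=3\rho/5,\qquad \mathbb E|S|=2(3/5)^{3/2}\kappa\le\kappa .
$$

With $s_+=8\kappa^3$, it follows that $\mathbb E[|S|^{2/3};|S|>s_+]\le\kappa s_+^{-1/3}=1/2$.

Reveal to the decoder the support, all the $S_i$, and those $U_i$ for which $|S_i|>s_+$. Let $\mathcal I$ be the set of the $n$ entries that remain unknown. With probability tending to one,

$$
2\le n\le2\rho N,\qquad \sum_{i\in\mathcal I}|S_i|^{2/3}\ge\rho N/3 .
$$

Condition on such revealed data. Every measurement is now either constant or an affine hyperplane in the variables $(U_i)_{i\in\mathcal I}$. The least possible unnormalized error is $\sum_{\mathcal I}S_i^2\delta_i^2$.

Apply Lemma 1 with $b=\rho/\alpha$ and $a=b/D$, where $D\ge2$, and put $\Lambda=\log(3+\log_2D)$. The right-hand side of (5) is at most $C\alpha N\Lambda$. Hölder's inequality gives

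$$
\Big(\sum_{\mathcal I}|S_i|^{2/3}\Big)^3\le\Big(\sum_{\mathcal I}S_i^2(\delta_i^2+a^2)\Big)\Big(\sum_{\mathcal I}\frac1{\sqrt{\delta_i^2+a^2}}\Big)^2 ,
$$

and therefore

$$
\frac1N\sum_{\mathcal I}S_i^2\delta_i^2\ge\frac{\rho^3}{\alpha^2}\Big(\frac c{\Lambda^2}-\frac{2s_+^2}{D^2}\Big).
$$

Take $D$ to be a large universal multiple of $s_+^2$. Since $\Lambda^2\le2D$, the second term is then at most half of the first. Also, $\Lambda\le C\log\log16\kappa$. Undoing the rescaling, we obtain

$$
\liminf_{N\to\infty}\ \inf\ \frac1N\mathbb E|\hat{\boldsymbol x}-\boldsymbol x|^2\ge\frac{c\,\|X\|_{2/3}^2}{\alpha^2(\log\log16\kappa)^2}, \tag{8}
$$

where the infimum is over matrices, thresholds and decoders. The theorem follows from (3). ∎

## 4. Signal reconstruction by dyadic sums

We now prove Theorem 2. Rescale so that $\sigma=1$, and put $A=\mathbb E|X|^{2/3}$. Then $\rho_*^2=A^3$.

The matrix quantizes the sums of the signal over the nodes of binary trees. A small entry is read at its own leaf. A large entry is read at a high node, whose thresholds are shared among many positions. The other entries in that node must then be subtracted. We subtract them through one measured sum per level, so that their individual errors do not accumulate.

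### 4.1. Scales

We measure the typical size of a sum of $2^k$ entries by

$$
r_k=\Big(\mathbb E\sqrt{|X_1|+\dots+|X_{2^k}|}\Big)^2,\qquad k\ge0 .
$$

**Lemma 2.** *We have $2r_k\le r_{k+1}\le4r_k$ and $\sum_{k\ge0}2^{-k}r_k^{2/3}\le C_1A$, where $C_1$ is universal.*

*Proof.* The first claim follows from $(\sqrt a+\sqrt b)/\sqrt2\le\sqrt{a+b}\le\sqrt a+\sqrt b$.

For the second, write $|X|=Q(U)$, with $Q$ non-increasing and $U$ uniform on $(0,1)$. Put $q_j=Q(2^{-j})$ for $j\ge1$. Then $\sum_j2^{-j}q_j^{2/3}\le2A$.

Among $2^k$ samples, let $n_j$ be the number with $U\in[2^{-j},2^{1-j})$. Each of these has $|X|\le q_j$, and $\mathbb E\sqrt{n_j}\le\min(2^{k-j},2^{(k-j)/2})$. Subadditivity of the square root gives

$$
2^{-3k/4}\sqrt{r_k}\le\sum_{j\ge1}2^{-|k-j|/4}\;2^{-3j/4}\sqrt{q_j}.
$$

Young's convolution inequality in $l_{4/3}$ completes the proof. ∎

### 4.2. The matrix

For large $\alpha$, set

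$$
\lambda=\frac{\alpha}{2C_1A},\qquad T=\Big\lceil\tfrac23\log_2\alpha\Big\rceil,\qquad m_{k,t}=\big\lfloor\lambda2^{-t}r_k^{2/3}\big\rfloor\quad(1\le t\le T).
$$

Choose a depth $d$ such that $\mathbb E[X^2;|X|>r_d]\le\alpha^{-3}$. None of these parameters depends on $N$. Since $\lambda2^{-T}\to\infty$ and $r_k\ge2^kr_0$, we have

$$
\max_{t\le T}\sum_{k\ge0}m_{k,t}^{-1/2}\to0\qquad(\alpha\to\infty). \tag{9}
$$

Divide the coordinates into arrays indexed by $\{1,\dots,2^d\}^T$. Fewer than $2^{dT}$ coordinates are left over. We estimate these by zero, which has no effect as $N\to\infty$.

A *node of level $k$ in direction $t$*, for $0\le k\le d$, is a dyadic interval of length $2^k$ on a line of an array parallel to its $t$-th axis. There are at most $N2^{-k}$ such nodes.

The model has no thresholds, so we create them from reference forms

$$
\xi_t=\boldsymbol g_t\cdot\boldsymbol x/\sqrt N,\qquad t=1,\dots,T,
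$$

where the $\boldsymbol g_t$ are independent standard Gaussian vectors. We can write $\xi_t=\zeta_t|\boldsymbol x|/\sqrt N$, where the $\zeta_t$ are i.i.d. standard Gaussian and independent of $\boldsymbol x$. We measure the signs of the following linear forms.

1. For each node of level $k$ in direction $t$, with $u$ the sum of $\boldsymbol x$ over the node and $m=m_{k,t}$, the forms
$$
u-r_k\,\xi_t\tan\Big(\frac{\pi l}m-\frac\pi2\Big),\qquad l=1,\dots,m-1 .
$$
2. For each $t$, the form $\xi_t$ and the forms $\xi_t-\xi'_l$ for $l\le\sqrt N$. Here the $\xi_l'$ are further independent reference forms.

By Lemma 2, the first group has at most $N\lambda C_1A=\alpha N/2$ rows. The second has $o(N)$ rows.

### 4.3. The decoder

Let $H$ denote the standard Gaussian upper tail. The fraction of negative signs among the $\xi_t-\xi_l'$ estimates $H(\zeta_t)$ consistently. Since $|\boldsymbol x|^2/N\to1$, inverting $H$ gives estimates $\hat\xi_t$ such that

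$$
\eta:=\max_t|\hat\xi_t/\xi_t-1|\to0\quad\text{in probability as }N\to\infty .
$$

For each node, the signs place $z=u/(r_k\xi_t)$ in a closed interval whose image under $\arctan$ has length $\pi/m$. Suppose that $1+z^2\le(m/2\pi)^2$. Then the cosine is at least $\frac12(1+z^2)^{-1/2}$ throughout that image, so the interval has length at most $4\pi(1+z^2)/m$. In this case, for large $\alpha$, the decoder knows $u/\xi_t$ within an interval of length at most

$$
8\pi\,2^t\lambda^{-1}r_k^{1/3}(1+z^2). \tag{10}
$$

Fix a coordinate $i$ and a direction $t$. Let $u_k$ be the sum over the level-$k$ node containing $i$, and let $u_k'$ be the sum over its sibling. For every $k\le d$,

$$
x_i=u_k-\sum_{j<k}u'_j . \tag{11}
$$

Each of these identities gives an interval containing $x_i/\xi_t$. Let $I_{i,t}$ be their intersection. The decoder selects the $t$ that minimizes $|\hat\xi_t|\,|I_{i,t}|$. It outputs $\hat\xi_t$ times the point of $I_{i,t}$ nearest to zero.

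That point is within $\min(|I_{i,t}|,|x_i/\xi_t|)$ of $x_i/\xi_t$. Hence

$$
|\hat x_i-x_i|\le(1+\eta)e_i+\eta|x_i|,\qquad e_i:=\min\Big(|x_i|,\ \min_t|\xi_t|\,|I_{i,t}|\Big). \tag{12}
$$

### 4.4. The error

Let $\Omega$ be the event $1/2\le|\boldsymbol x|/\sqrt N\le2$, whose probability tends to one.

Condition on $x_i$, and suppose that $|x_i|\le r_d$. Let $k$ be the least level with $r_k\ge|x_i|$. By Lemma 2, $r_k\le\max(r_0,4|x_i|)$.

In direction $t$, the identity (11) uses one node at each level $j\le k$. Let $V_j$ be the sum of the absolute values of the entries in that node, divided by $r_j$. The definition of $r_j$ gives $\mathbb E[\sqrt{V_j}\mid x_i]\le2$. Call the direction $t$ *good* if

$$
B^{-1}\le|\zeta_t|\le B
\qquad\text{and}\qquad
V_j\le\min\Big(B\,2^{(k-j)/8},\ \frac{m_{j,t}}{8\pi B}\Big)\quad\text{for all }j\le k .
$$

By Markov's inequality, the conditional probability that $t$ is not good is at most

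$$
\mathbb P\big(|\zeta_t|\notin[B^{-1},B]\big)+2B^{-1/2}\sum_{l\ge0}2^{-l/16}+2\sqrt{8\pi B}\sum_jm_{j,t}^{-1/2}.
$$

Fix a universal $B$ for which the first two terms total at most $1/32$. By (9), the whole expression is at most $1/16$ for large $\alpha$.

Lines through $i$ in different directions meet only at $i$. Given $x_i$, the directions are therefore good independently of each other.

Suppose that $t$ is good and $\Omega$ holds. The node at level $j$ then has $|z|\le2BV_j\le m_{j,t}/4\pi$, so (10) applies to it. Using $r_j\le2^{j-k}r_k$, we find

$$
|\xi_t|\,|I_{i,t}|\le C\,\frac{2^t}\lambda\sum_{j\le k}r_k^{1/3}\,2^{-(k-j)/3}\,2^{(k-j)/4}\le C\,\frac{2^tr_k^{1/3}}\lambda .
$$

Considering the first good direction gives

$$
\mathbb E[e_i^2\mathbf 1_\Omega\mid x_i]\le\frac{Cr_k^{2/3}}{\lambda^2}\sum_{t\ge1}4^t\,16^{-(t-1)}+16^{-T}x_i^2 .
$$

If instead $|x_i|>r_d$, we use $e_i\le|x_i|$.

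We now average over $x_i$. Jensen's inequality gives $r_0^{2/3}\le A$, so $r_k^{2/3}$ has mean at most $CA$. Thus

$$
\mathbb E[e_i^2\mathbf 1_\Omega]\le\frac{CA}{\lambda^2}+\alpha^{-8/3}+\alpha^{-3}\le\frac{CA^3}{\alpha^2}+2\alpha^{-8/3}.
$$

The loss is bounded, $\mathbb P(\Omega)\to1$, and $\eta\to0$ in probability. Hence (4) and (12) give

$$
\limsup_{N\to\infty}\mathrm{MSE}\le CA^3\alpha^{-2}+C\alpha^{-8/3}.
$$

This proves Theorem 2. ∎

## 5. Results for specific priors

We first record what a Gaussian matrix achieves. Let $\varphi$ be the standard Gaussian density, and put

$$
\Psi(z)=\frac{\varphi(z)^2}{H(z)H(-z)},\qquad \gamma=\varphi(0)\int\Psi(z)\,dz\approx0.7206,\qquad K_0=\gamma^{-2}\approx1.9258 .
$$

**Proposition 1.** *Suppose that $\tilde P$ has a density with finite differential entropy. Then*

$$
e^{-2}K_0\rho^2\le\underline K^{\rm Gauss}\le\overline K^{\rm Gauss}\le K_0\rho^2 .
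$$

*If in addition all moments of $\tilde P$ are finite, both prefactors equal $K_0\rho^2$.*

This is largely a consequence of published results, and is derived in Appendix A. It shows that a Gaussian matrix exploits the exact zeros of the signal, but not the spread of its amplitudes.

Replacing $(\rho,\alpha)$ by $(1,\alpha/\rho)$ describes a known support and leaves $K_0\rho^2/\alpha^2$ unchanged. Hence the errors with known and unknown support have the same leading term for Laplace amplitudes too. The gap inferred from the numerical curves in [2] does not persist at this order.

The next statement shows that designing the matrix can gain an arbitrarily large factor. We write $K^{\rm opt}\asymp f$ if $cf\le\underline K^{\rm opt}\le\overline K^{\rm opt}\le Cf$.

**Corollary 1.**

*(a) Let $\tilde P$ be Student's law with $\nu\in(2,3]$ degrees of freedom. Then*

$$
K^{\rm opt}\asymp(\nu-2)\rho^2,\qquad\text{whereas}\qquad \underline K^{\rm Gauss}\ge e^{-2}K_0\rho^2 .
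$$

*(b) Let $P=(1-w)\mathcal N(0,\epsilon^2)+w\,\mathcal N(0,1)$, with $0<w\le1/2$ and $0<\epsilon\le1$. Then*

$$
K^{\rm opt}\asymp\frac{w^3+\epsilon^2}{w+\epsilon^2},\qquad\text{whereas}\qquad \underline K^{\rm Gauss}=\overline K^{\rm Gauss}=K_0 .
$$

*Proof.* (a) The moments of orders $2/3$ and $1$ are positive and continuous in $\nu\in[2,3]$, so $\kappa$ is bounded. The second moment is $\nu/(\nu-2)$. Apply Theorems 1 and 2.

(b) Theorem 2 gives the upper bound. For the lower bound, reveal which component each entry comes from, and all the entries of one component. What remains is a Gauss-Bernoulli problem with known thresholds. Depending on the component, (8) bounds the unnormalized error below by $cw^3/\alpha^2$ or by $c\epsilon^2/\alpha^2$. Now use (3).

In both cases the claims for Gaussian matrices follow from Proposition 1. ∎

Part (b) says that approximate sparsity is as useful as exact sparsity, in the sense that $K^{\rm opt}$ is of order $w^2$, precisely when $\epsilon=O(w^{3/2})$.

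In part (a), quantizing each entry separately does not produce the gain. For $\rho=1$ and density $p$, the Panter–Dite prefactor $(\int p^{1/3})^3/12\sigma^2$ is of order $(\nu-2)^{-2}$.

The constant in Theorem 2 is large, so that theorem does not decide whether (1) can be beaten for the Laplace-Bernoulli prior of [2]. A different construction does.

**Theorem 3.** *Suppose that $\tilde P$ has a density $p$ with*

$$
\|\tilde X\|_2\,\liminf_{x\to0}p(x)>\frac1{\sqrt{2\pi}} . \tag{13}
$$

*Then $\overline K^{\rm opt}<K_0\rho^2$ for every $\rho\in(0,1]$.*

For Laplace amplitudes, the left-hand side of (13) is $1/\sqrt2$. At large $\alpha$, a designed matrix with unknown support therefore outperforms a Gaussian matrix with known support. By Jensen's inequality, (13) holds for every scale mixture of centred Gaussians other than a single Gaussian.

The proof is in Appendix B. A sign measurement is informative when its argument is near zero. Under (13), a single non-zero entry is near zero more often than a Gaussian combination of the same variance. It therefore pays to concentrate a small fraction of the rows on single entries. These rows are built so that they become ordinary Gaussian rows when their entry vanishes.

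## 6. Summary

We have estimated the best prefactor of $\alpha^{-2}$ in non-adaptive, noiseless Bayesian 1-bit CS. For every i.i.d. prior of finite variance it is at most $C\rho_*^2$. For priors unimodal about zero it is at least $c\rho_*^2/(\log\log16\kappa)^2$. For amplitudes of finite differential entropy, Gaussian matrices have a prefactor of order $\rho^2$, which can be arbitrarily larger. They are strictly suboptimal already for Laplace amplitudes.

Several questions remain. We do not know whether the double logarithm can be removed. For the Gauss-Bernoulli prior, our bounds show that (1) is optimal within a universal factor, but they do not decide whether $1.9258$ itself can be lowered. The constants in both constructions have not been optimized, and the value of $\alpha$ at which the gains appear depends on the prior. Whether such designs help at moderate $\alpha$ is a separate problem.

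## Appendix A. Asymptotic form of the MSE for Gaussian matrices

In both appendices we normalize $\mathbb E\tilde X^2=1$, so that $\sigma^2=\rho$. We write $W$ for a standard Gaussian variable, and put

$$
\delta=\frac\rho{\gamma\alpha},\qquad F(v)=\frac1v\,\mathbb E\,\Psi\Big(\sqrt{\tfrac{1-v}v}\,W\Big)\quad(0<v\le1).
$$

The function $F$ is positive and continuous, and $F(v)\sim\gamma/\sqrt v$ as $v\to0$. For side information $S$, which may be absent, let

$$
\mathcal E(r)=\rho^{-1}\,\mathbb E\,\mathrm{Var}(X\mid X+r^{-1/2}W,\ S).
$$

We use three published results.

**(R1) State evolution** [15, 16]. Suppose that the empirical law of pairs $(x_i,s_i)_{i\le n}$ converges in probability, weakly and with second moments, to that of $(X,S)$, where $S$ is finite-dimensional. Suppose that the decoder sees the $s_i$ and $\beta n+o(n)$ signs from an independent Gaussian matrix. Then the limiting error $|\hat{\boldsymbol x}-\boldsymbol x|^2/(n\rho)$ of Bayesian generalized approximate message passing follows the recursion

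$$
v_0=1,\qquad v_{t+1}=\mathcal E(\beta F(v_t)/\rho).
$$

The cited theorems assume Lipschitz update functions. We need only finitely many steps and can afford an arbitrarily small extra error, so the conditional expectations may be replaced by Lipschitz approximations. Replacing the sign by a steep clipped linear function changes $\boldsymbol y$ arbitrarily little in normalized norm. The same is then true of the iterates, because the matrix has bounded operator norm.

We use the following consequence. If

$$
\mathcal E(\beta F(v)/\rho)<v\quad\text{for all }v\in[v_*,1], \tag{A.1}
$$

then there are an estimate and a constant $v'\le v_*$ such that, in probability,

$$
|\hat{\boldsymbol x}-\boldsymbol x|^2/(n\rho)\to v',\qquad |\hat{\boldsymbol x}|^2/(n\rho)\to1-v' .
$$

The second limit is arranged by rescaling the estimate optimally.

**(R2) The replica formula** [4, Theorems 1 and 2]. Suppose that all moments of $P$ are finite and there is no side information. For almost every $\alpha$, a posterior sample $\boldsymbol x'$ satisfies $|\boldsymbol x\cdot\boldsymbol x'|/(N\rho)\to1-v$ in probability. Here either $v=0$ or $v=\mathcal E(\alpha F(v)/\rho)$.

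**(R3) The MMSE dimension** [17]. If $\tilde P$ has a density and there is no side information, then $r\mathcal E(r)\to1$ as $r\to\infty$.

*Upper bound.* Since $\inf F>0$, (R3) gives $\mathcal E(\alpha F(v)/\rho)=(1+o(1))\gamma\delta/F(v)$ as $\alpha\to\infty$, uniformly in $v$. Thus (A.1) holds with $\beta=\alpha$ and $v_*=(1+o(1))\delta^2$. The sharper form of (4) gives $\overline K^{\rm Gauss}\le K_0\rho^2$.

*General lower bound.* Reveal the support, of size $n=\rho N+o(N)$, and restrict to it. Let $D$ be the least unnormalized error per non-zero entry. Put $\boldsymbol Z=\boldsymbol x+\delta\boldsymbol W$. Writing $h$ for differential entropy and $\mathcal H$ for discrete entropy, we have

$$
n\big[h(\tilde X)-\tfrac12\log2\pi eD\big]\le I(\boldsymbol x;\boldsymbol y|\boldsymbol\Phi)
\le n\big[h(\tilde X+\delta W)-\tfrac12\log2\pi e\delta^2\big]+\sum_\mu\mathcal H(y_\mu|\boldsymbol Z,\boldsymbol\Phi_\mu).
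$$

Given $\boldsymbol x$ and $\boldsymbol Z$, the variables $\boldsymbol\Phi_\mu\cdot\boldsymbol x$ and $\boldsymbol\Phi_\mu\cdot\boldsymbol Z$ are jointly Gaussian. Their correlation tends in probability to $(1+\delta^2)^{-1/2}$. Let $\omega$ be the second variable, standardized.

Bound each conditional entropy by the cross-entropy of the predictor $H(-y_\mu\omega/\delta)$, clipped away from $0$ and $1$. Letting $N\to\infty$ and then removing the clipping gives

$$
\limsup_N\mathcal H(y_\mu|\boldsymbol Z,\boldsymbol\Phi_\mu)\le\mathbb E\,h_2(H(W/\delta))\le\delta\varphi(0)\int h_2(H(z))\,dz=\gamma\delta .
$$

Here $h_2$ is the binary entropy in nats, and $\int h_2(H)=\int\Psi$ follows by integrating by parts twice. Since $\alpha\gamma\delta/\rho=1$, we conclude that

$$
\liminf_N D\ge\delta^2\exp\big(-2-2[h(\tilde X+\delta W)-h(\tilde X)]\big). \tag{A.2}
$$

The bracket is non-negative. It tends to zero with $\delta$, by lower semicontinuity of the relative entropy with respect to a Gaussian. Together with (3), this gives $\underline K^{\rm Gauss}\ge e^{-2}K_0\rho^2$.

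*Exact value.* In (R2), $v=0$ would mean that a posterior sample and one extra bit determine $\boldsymbol x$ with vanishing error. One extra bit does not affect (A.2), so $v>0$.

Consequently $v=\mathcal E(\alpha F(v)/\rho)$. By (R3), $vF(v)=(1+o(1))\gamma\delta$ as $\alpha\to\infty$, and hence $v=(1+o(1))\delta^2$.

The least unnormalized error per entry is $\rho-\mathbb E\,\boldsymbol x\cdot\boldsymbol x'/N\ge\rho v-o(1)$. By (3), the limiting MSE is at least $v$ for almost every $\alpha$. Monotonicity in $\alpha$ extends the asymptotic bound to all $\alpha$. ∎

## Appendix B. Proof of Theorem 3

### B.1. Choice of parameters

For $z_0>0$ and $y=\pm1$, define the bounded function

$$
\psi(y,z)=-\mathbb E[W\mid\mathrm{sign}(z-W)=y]\ \mathbf 1_{\{|z|\le z_0\}} .
$$

With $W'$ an independent standard Gaussian variable, put

$$
Q(\chi)=-\int\mathbb E\big[2W\psi(Y,z)+\psi(Y,z)^2\big]dz,\qquad Y=\mathrm{sign}(z-W+\chi W').
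$$

The function $Q$ is continuous. Moreover $Q(0)=\int_{-z_0}^{z_0}\Psi$, which tends to $\gamma/\varphi(0)$ as $z_0\to\infty$.

Let $p_\epsilon=\mathbb E\,\varphi(\tilde X/\epsilon)/\epsilon$. Fatou's lemma and (13) give $\liminf_{\epsilon\to0}p_\epsilon>\varphi(0)$. We may therefore fix $z_0$, and then $\epsilon$, such that

$$
\Gamma:=\gamma^{-1}p_\epsilon\min_{0\le\chi\le2\epsilon}Q(\chi)>1 .
$$

Let $\theta\in(0,\min(\rho,1/5))$ be a small constant, chosen below. Constants in $O(\cdot)$ may depend on $z_0$ and $\epsilon$, and $o(1)$ refers to $\alpha\to\infty$.

### B.2. The matrix

Split the signal into halves $\boldsymbol x_A$ and $\boldsymbol x_B$ of length $n=\lfloor N/2\rfloor$, ignoring a possible last entry. Put $m=\lfloor\theta\alpha/\rho\rfloor$. We use four groups of rows:

1. $\lfloor(\alpha-(1-\rho)m)n\rfloor$ Gaussian rows supported on $A$.
2. $\lfloor(1-\theta)\alpha n\rfloor$ Gaussian rows supported on $B$.
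3. For each $i\in B$, the forms $x_i$ and $-x_i$. Their signs agree exactly when $x_i=0$.
4. For each $i\in B$, the $m$ forms $x_i-\epsilon\,\boldsymbol g_{ij}\cdot\boldsymbol x_A$, with independent $\boldsymbol g_{ij}\sim\mathcal N(0,I/(n\rho))$.

Since $\rho m\le\theta\alpha$, there are at most $(\alpha+1)N$ rows.

### B.3. Decoding the first half

The third group identifies the $i\in B$ with $x_i=0$. For these $i$, the rows of the fourth group are ordinary Gaussian measurements of $\boldsymbol x_A$. Together with the first group, they number $\alpha n+o(n)$.

As in Appendix A, (R1) gives an estimate $\hat{\boldsymbol x}_A$ with limiting error $v_A\le(1+o(1))\delta^2$.

### B.4. Decoding the second half

The vectors $\boldsymbol g_{ij}$ with $x_i\ne0$ have not been used. Given $\boldsymbol x$ and $\hat{\boldsymbol x}_A$, they are still independent Gaussian vectors.

As side information on $x_i$ we take whether it vanishes. If it does not, we also take its $m$ signs $y_j$ and the numbers $\tau_j=\epsilon\,\boldsymbol g_{ij}\cdot\hat{\boldsymbol x}_A$. By the law of large numbers, the empirical law converges to the one in which, given $X\neq0$,

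$$
\tau_j\sim\mathcal N\big(0,\epsilon^2(1-v_A)\big),\qquad y_j=\mathrm{sign}\big(X-\tau_j+\epsilon\sqrt{v_A}\,W_j'\big).
$$

Here $X$, the $\tau_j$ and the standard Gaussian variables $W_j'$ are independent. The second group of rows is independent of these data, so (R1) applies with $\beta=(1-\theta)\alpha$. We verify (A.1) for $v_*=(1-\theta^2)\delta^2$.

At error level $v$, the scalar channel has noise variance

$$
s^2=\frac\rho{\beta F(v)}=\frac{\gamma\delta}{(1-\theta)F(v)} .
$$

Since the support is known, $\mathcal E(s^{-2})\le s^2$. As $(1-\theta)^{-2}<1+3\theta$, this is less than $v$ for all $v\in[(1+3\theta)\delta^2,1]$, once $\alpha$ is large.

It remains to treat $(1-\theta^2)\delta^2\le v\le(1+3\theta)\delta^2$. Uniformly in this range,

$$
\frac{s^2}v\le1+\theta+O(\theta^2)+o(1),\qquad ms=\frac\theta\gamma+O(\theta^2)+o(1),\qquad \chi:=\frac{\epsilon\sqrt{v_A}}s\le2\epsilon .
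$$

Given $X\ne0$, let $R=X+sW$ and $z_j=(R-\tau_j)/s$. Then $y_j=\mathrm{sign}(z_j-W+\chi W_j')$. Write $\psi_j=\psi(y_j,z_j)$. The trial estimate $R+s\sum_j\psi_j$ shows that

$$
\mathcal E(s^{-2})\le s^2\Big(1+m\,\mathbb E[2W\psi_1+\psi_1^2]+m(m-1)\,\mathbb E[\psi_1\psi_2]\Big).
$$

Given $X$ and $W$, the pairs $(y_j,z_j)$ are independent. Each $z_j$ has density $s\,f_\tau(X+sW-sz)$, where $f_\tau$ is the density of $\tau_j$. For large $\alpha$ we have $f_\tau\le1/\epsilon$, so the last term is at most

$$
(2z_0\,ms\sup|\psi|/\epsilon)^2=O(\theta^2).
$$

Moreover, $f_\tau$ converges uniformly to $\varphi(\cdot/\epsilon)/\epsilon$, and $s\to0$. By dominated convergence, the middle term equals $-ms\,(p_\epsilon Q(\chi)+o(1))$, uniformly in $\chi$. Combining these estimates gives

$$
\frac{\mathcal E(s^{-2})}v\le1-(\Gamma-1)\theta+O(\theta^2)+o(1).
$$

This is less than one if $\theta$ is small and $\alpha$ is large, which proves (A.1).

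The second half is thus recovered with limiting error $v_B\le(1-\theta^2)\delta^2$. For the whole signal, $|\hat{\boldsymbol x}-\boldsymbol x|^2/|\boldsymbol x|^2\to(v_A+v_B)/2$ in probability. The difference between $\alpha$ and $\alpha+1$ does not affect the prefactor, so the sharper form of (4) gives

$$
\overline K^{\rm opt}\le(1-\theta^2/2)\,K_0\rho^2 .\qquad∎
$$
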